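\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,setspace,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\uz}{\underline{z}}
\newcommand{\oz}{\overline{z}}

\begin{document}

\title{Feasible Search Behavior: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider Pandora's problem with binary rewards, where opening a box reveals a signal about its reward and signals are independent across boxes. Suppose that the boxes' ranges of possible reservation values have a common point. Sato and Shirakawa (2026) show that the inspection probabilities arising under some information structure form a polytope with explicit vertices, and that one welfare-minimizing information structure generates the whole polytope. We give a short, self-contained proof of their full theorem. It replaces their optimization over information structures with one observation: a search that ends early ends with an effective value that is high on average. The proof also describes the polytope by explicit linear inequalities.

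\medskip\noindent
\textbf{Keywords:} Ordered search, information structures, effective values.
\end{abstract}

\onehalfspacing

\section{Introduction}\label{sec:intro}

A searcher responds to information in two ways. What she expects to learn determines where she looks first, and what she does learn determines when she stops. \citet{SS} ask which inspection probabilities can arise in the model of \citet{W} when an inspection may reveal any signal about the inspected option. They assume binary rewards, independent signals, and a common point in the options' ranges of possible reservation values. Their main theorem says that the feasible vectors of inspection probabilities form a polytope, lists its vertices, and exhibits one information structure that generates every point while minimizing the searcher's welfare.

The difficult part is to show that no other information structure makes search last longer. Sato and Shirakawa do this by solving a design problem. They take a profile of signal distributions that maximizes a weighted search length, reduce its supports to finite sets and then to pairs, and merge the reservation values one group at a time. A derivative estimate, proved by induction on the number of boxes, shows that the merging does not lower the objective. The full proof uses eleven lemmas and an auxiliary theorem.

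This paper proves the same theorem, restated as Theorem \ref{thm:main}, without solving a design problem. We fix an arbitrary information structure and an arbitrary optimal strategy, and never modify either. The searcher ends up with the highest \textit{effective value}, and she stops before a given option when that value is high. Conditional on stopping early, its mean is therefore at least her payoff under no information. This bounds the probability of reaching an option in terms of the expected cost spent before it, and a one-line recursion gives the sharp upper bounds. The lower bounds follow from Jensen's inequality, and the vertices from summation by parts. The argument covers randomized and history-dependent tie-breaking with no extra step.

Under the same assumptions, the two families of bounds describe the feasible set exactly (Proposition \ref{prop:ineq}). This extends to heterogeneous options the inequalities that Sato and Shirakawa obtain for identification with symmetric options.

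\subsection{Related Literature}

The closest work is \citet{SS}, which contains the only earlier proof that we know of. The model, the theorem, the information structure $\overline{F}$ and the strategies that implement the vertices are all theirs, and our Lemma \ref{lem:attain} rechecks their construction. Our upper bounds are equivalent to the first assertion of their Theorem A.1. Our contribution is the direct proof of those bounds, together with a form of the lower bounds that does not refer to a search order.

Effective values come from \citet{KWW}, \citet{A} and \citet{CDK}. They are a standard tool for studying which option is chosen, for example under competitive disclosure \citep{AW}. Sato and Shirakawa draw on them for their extensions to choice behavior, but not for their main theorem. We use them to bound how often options are inspected. \citet{C} gives a recent short proof of Weitzman's rule itself, which concerns a fixed information structure.

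Our passage from inequalities indexed by subsets to vertices indexed by orders is the greedy argument of \citet{E}. Bounding all policies by such inequalities and matching the bounds with priority rules is the achievable-region method of stochastic scheduling; see \citet{FG} and \citet{BN}. \citet{ADPS} give a polyhedral treatment of jobs that are processed until the first failure. Their failure probabilities are given, whereas the stopping probabilities here vary with the information structure.

Section \ref{sec:model} sets up the model. Section \ref{sec:results} states the results and explains the main step, and Section \ref{sec:conclusion} concludes. Appendix \ref{app} contains the complete proof.

\section{Model}\label{sec:model}

We use the setting and notation of \citet{SS}. Pandora faces a set $N=\{1,\dots,n\}$ of boxes, with $n\geq2$. The reward in box $i$ is $\ox$ with probability $\lambda_i\in(0,1)$ and $\ux$ otherwise, where $0\leq\ux<\ox\leq1$. Its mean is $\mu_i$. Opening the box costs $c_i$, where $0<c_i<\lambda_i(\ox-\ux)$.

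On opening box $i$, Pandora sees a signal, summarized by the posterior mean $y_i$ of the reward. Rewards and signals are independent across boxes. Because rewards are binary, the possible distributions $F_i$ of $y_i$ are exactly those on $[\ux,\ox]$ with mean $\mu_i$. A profile $F=(F_1,\dots,F_n)$ of such distributions is \textit{feasible}.

Pandora opens boxes one at a time and must finally choose one opened box $J$. Each decision may depend on everything she has seen and on private randomization. Let $O_i$ be the event that she opens box $i$, and let $v_i=\mP(O_i)$. She decides to open a box before seeing its signal, so $O_i$ is independent of $y_i$. Her expected payoff is $\mE[y_J]-\sum_i c_iv_i$.

The vector $v=(v_1,\dots,v_n)$ is her \textit{search behavior}. A profile $F$ \textit{induces} $v$ if some strategy that is optimal under $F$ has search behavior $v$. A search behavior is \textit{feasible} if some feasible profile induces it, and $V^*$ is the set of feasible search behaviors.

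\subsection{Pandora's Rule}

Write $a^+=\max\{a,0\}$. The \textit{reservation value} of box $i$ is the unique $z_i<\ox$ with $\mE[(y_i-z_i)^+]=c_i$. Pandora's rule \citep{W} opens boxes in decreasing order of $z_i$, stops once the best observed value is at least every remaining reservation value, and chooses the best opened box.

The \textit{effective value} of box $i$ is $w_i=\min\{y_i,z_i\}$. Put
\[
W=\max_i w_i,\qquad \uz_i=\mu_i-c_i,\qquad \uz=\max_i\uz_i .
\]
The condition on costs gives $\ux<\uz_i<\ox$. Since $w_i=y_i-(y_i-z_i)^+$, every feasible profile satisfies
\begin{equation}\label{eq:mean}
\mE[w_i]=\uz_i\qquad\text{and hence}\qquad \mE[W]\geq\uz .
\end{equation}
In particular $z_i\geq\uz_i>\ux$, so $w_i\geq\ux$.

We need the following description of all optimal strategies. It is due to \citet[Section 2.2]{KWW}, and we recall its short proof in the Appendix.

\begin{lemma}\label{lem:opt}
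The optimal expected payoff is $\mE[W]$. A strategy is optimal if and only if, almost surely, (a) any opened box with $y_i>z_i$ is the chosen box, and (b) the chosen box has effective value $W$.
\end{lemma}

\section{Feasible Search Behaviors}\label{sec:results}

The reservation value of box $i$ ranges from $\uz_i$ under no information to $\oz_i=\ox-c_i/\lambda_i$ under full information. As in \citet{SS}, we require these ranges to have a common point.

\begin{assumption}\label{as}
$\uz\leq\oz_i$ for every $i$.
\end{assumption}

Define
\[
p_i=1-\frac{c_i}{\ox-\uz},\qquad q_i=1-\frac{\uz_i-\ux}{\uz-\ux}.
\]
For a permutation $\pi$ of $N$ and a threshold $m\in\{0,\dots,n\}$, define $v^{\pi,m}\in\mR^n$ by
\[
v^{\pi,m}_{\pi(i)}=
\begin{cases}
\prod_{j<i}p_{\pi(j)}&\text{if } i\leq m,\\[2pt]
\prod_{j<i}q_{\pi(j)}&\text{if } i>m.
\end{cases}
\]
Empty products equal one, so $v^{\pi,0}=v^{\pi,1}$. Write $\overline{v}_i=\prod_{j<i}p_j$ and $\underline{v}_i=\prod_{j<i}q_j$. Let $\overline{F}_i$ put probabilities $q_i$, $p_i-q_i$ and $1-p_i$ on $\ux$, $\uz$ and $\ox$, respectively. A \textit{vertex} of a set is a point at which some linear function is uniquely maximized over the set.

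\begin{theorem}[\citealp{SS}]\label{thm:main}
Under Assumption \ref{as}, the following hold.
\begin{enumerate}
\item[(i)] $V^*$ is a polytope, and its vertices are exactly the vectors $v^{\pi,m}$. A vector with $v_1\geq\dots\geq v_n$ is a vertex precisely when it equals $(\overline{v}_1,\dots,\overline{v}_m,\underline{v}_{m+1},\dots,\underline{v}_n)$ for some $m$.
\item[(ii)] The profile $\overline{F}$ is feasible and induces every point of $V^*$.
\item[(iii)] Under $\overline{F}$, all reservation values and Pandora's optimal expected payoff equal $\uz$. No feasible profile gives her a lower optimal payoff.
\end{enumerate}
\end{theorem}

We prove the theorem together with the following description of $V^*$.

\begin{proposition}\label{prop:ineq}
Under Assumption \ref{as}, a vector $v\in\mR^n$ is a feasible search behavior if and only if, for every $S\subseteq N$,
\begin{align}
\sum_{i\in S}(1-p_i)v_i&\leq 1-\prod_{i\in S}p_i,\tag{U}\label{U}\\
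\sum_{i\in S}(1-q_i)v_i&\geq \prod_{i\notin S}q_i.\tag{L}\label{L}
\end{align}
\end{proposition}

Both inequalities are easy to read under $\overline{F}$. Inequality \eqref{U} says that Pandora can find the value $\ox$ in $S$ only if some box in $S$ has it. Inequality \eqref{L} reflects that she must find a value above $\ux$ in $S$ whenever all the other boxes have value $\ux$. The task is to show that they hold under every feasible profile.

To see the idea behind \eqref{U}, suppose that $z_1>\dots>z_n$ and that no $F_j$ has an atom at a reservation value. Then Pandora stops before box $i$ exactly when $W>z_i$. The expected cost $c_jv_j$ equals the expected excess $(y_j-z_j)^+$ that she finds in box $j$. A positive excess ends the search with $W=z_j$, so it is at most $\ox-W$. Therefore
\begin{equation}\label{eq:idea}
\sum_{j<i}c_jv_j\;\leq\;\mE\big[(\ox-W)\one_{\{W>z_i\}}\big]\;\leq\;(\ox-\uz)(1-v_i),
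\end{equation}
because conditioning on $W>z_i$ can only raise the mean of $W$, which is at least $\uz$. Rearranged, \eqref{eq:idea} reads
\[
v_i\leq1-\sum_{j<i}(1-p_j)v_j .
\]
Think of the terms $(1-p_i)v_i$, $i\in S$, as drawn in turn from a budget of one. Each box leaves at least the fraction $p_i$ of what remained before it. At least $\prod_{i\in S}p_i$ is left at the end, which is \eqref{U}. Lemma \ref{lem:upper} carries out this argument in a form that allows ties.

\subsection{Identification Problems}

An analyst who observes $v$ but not the information structure may ask which rewards, priors and costs are consistent with it. Among parameters satisfying Assumption \ref{as}, they are exactly those for which \eqref{U} and \eqref{L} hold. With symmetric boxes, $p_i=p$ and $q_i=0$ for all $i$, and the conditions become
\[
v\geq0,\qquad \sum_{i\in N}v_i\geq1,\qquad \sum_{i\in S}v_i\leq\sum_{j=1}^{|S|}p^{\,j-1}\quad\text{for all } S\subseteq N.
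\]
This recovers Proposition 3 of \citet{SS}.

\section{Conclusion}\label{sec:conclusion}

The characterization of \citet{SS} follows from two families of inequalities that can be checked directly for any optimal strategy under any feasible profile. The main one rests on the fact that early stopping selects high effective values. Their profile $\overline{F}$ generates every feasible behavior because, with suitable tie-breaking, it makes $n$ independent inequalities bind at each vertex.

\appendix

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:ineq}}\label{app}

Subtracting $\ux$ from all rewards lowers all payoffs and reservation values by $\ux$. It leaves $p_i$, $q_i$, $V^*$ and Assumption \ref{as} unchanged. We therefore set $\ux=0$ and write $D=\ox-\uz>0$, so that $1-p_i=c_i/D$ and $1-q_i=\uz_i/\uz$. Assumption \ref{as} says that $c_i\leq\lambda_iD$, or equivalently that $\uz_i\geq\lambda_i\uz$. Hence
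\begin{equation}\label{eq:pq}
0\leq q_i\leq1-\lambda_i\leq p_i<1 .
\end{equation}
Also, $q_k=0$ for any box $k$ with $\uz_k=\uz$.

\begin{proof}[Proof of Lemma \ref{lem:opt}]
By independence, $c_iv_i=\mE[\one_{O_i}(y_i-z_i)^+]$. Since $y_J=w_J+(y_J-z_J)^+$, the payoff of any strategy is
\[
\mE[w_J]-\mE\Big[\sum_{i\neq J}\one_{O_i}(y_i-z_i)^+\Big]\leq\mE[W],
\]
with equality if and only if (a) and (b) hold almost surely. It remains to check that Pandora's rule satisfies both. When it opens box $i$, all earlier values are below $z_i$ and all later reservation values are at most $z_i$. This gives (a), and also $z_J\geq W$. When it stops, $y_J$ is at least every observed value and every remaining reservation value, so $y_J\geq W$. This gives (b).
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:upper}
Every feasible search behavior satisfies \eqref{U}.
\end{lemma}

\begin{proof}
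Fix a feasible profile and an optimal strategy. Label the boxes so that $S=\{1,\dots,s\}$ and $z_1\geq\dots\geq z_s$. For each $i\in S$, draw $t_i$ uniformly from $[z_i,\ox]$, independently of everything else, and let $H_i=\{y_i>t_i\}$. Then $\mP(H_i)=c_i/(\ox-z_i)$, and $y_i>z_i=w_i$ on $H_i$. Define a nonnegative measure by $\nu(A)=\mE[(\ox-W)\one_A]$. If an event $A$ is independent of $H_i$, and $W=z_i$ almost surely on $A\cap H_i$, then
\begin{equation}\label{eq:cost}
\nu(A\cap H_i)=(\ox-z_i)\,\mP(H_i)\,\mP(A)=c_i\,\mP(A).
\end{equation}
Set $T_0=0$ and, for $i\in S$,
\[
A_i=\{W\leq z_i\}\setminus\bigcup_{j<i}H_j,\qquad
B_i=\{W\leq z_i\}\cap H_i,\qquad
T_i=\nu(B_1\cup\dots\cup B_i).
\]
The event $A_i$ stands in for reaching box $i$, and $T_i$ for the cost spent on boxes $1,\dots,i$.

First, Lemma \ref{lem:opt} shows that, almost surely on $O_i\cap H_i$, box $i$ is chosen and $W=z_i$. Up to null sets, the events $O_i\cap H_i$ are thus disjoint and satisfy $O_i\cap H_i\subseteq B_i$. By \eqref{eq:cost} with $A=O_i$,
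\begin{equation}\label{eq:one}
\sum_{i\in S}c_iv_i\leq T_s .
\end{equation}

Second, the events $\{W\leq z_i\}$ shrink as $i$ grows, so $B_i\setminus\bigcup_{j<i}B_j=A_i\cap H_i$, and $W=z_i$ on this set. The event $A_i$ does not depend on $(y_i,t_i)$, because $w_i\leq z_i$ always holds. By \eqref{eq:cost} with $A=A_i$,
\begin{equation}\label{eq:two}
T_i-T_{i-1}=c_i\,\mP(A_i).
\end{equation}

Third, $W\leq z_i$ on $A_i$. On the complement $A_i^c$ we have $W\geq z_i$, since $H_j$ with $j<i$ gives $W\geq z_j\geq z_i$. Hence $(W-z_i)\big(\one_{A_i^c}-\mP(A_i^c)\big)\geq0$. Taking expectations and using \eqref{eq:mean} gives $\mE[W\one_{A_i^c}]\geq\mE[W]\,\mP(A_i^c)\geq\uz\,\mP(A_i^c)$. As $B_1,\dots,B_{i-1}\subseteq A_i^c$,
\begin{equation}\label{eq:three}
T_{i-1}\leq\nu(A_i^c)\leq D\big(1-\mP(A_i)\big).
\end{equation}

By \eqref{eq:two} and \eqref{eq:three}, $T_i-T_{i-1}\leq(c_i/D)(D-T_{i-1})$, that is,
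\[
D-T_i\geq p_i\,(D-T_{i-1}).
\]
Since each $p_i\geq0$, iterating gives $T_s\leq D\big(1-\prod_{i\in S}p_i\big)$. Combine this with \eqref{eq:one} and divide by $D$.
\end{proof}

We turn to the lower bounds.

\begin{lemma}\label{lem:lower}
Every feasible search behavior satisfies \eqref{L}.
\end{lemma}

\begin{proof}
Fix a feasible profile, an optimal strategy and a box $k$ with $\uz_k=\uz$. If $k\notin S$, the right side of \eqref{L} is zero and there is nothing to prove. Suppose that $k\in S$, and let $M=\max_{j\notin S}w_j$, with $M=0$ if $S=N$. If $w_k>M$, then by Lemma \ref{lem:opt}(b) the chosen box lies in $S$ and has effective value at least $w_k$. Effective values are nonnegative, so $\sum_{i\in S}\one_{O_i}w_i\geq(w_k-M)^+$ almost surely. Taking expectations,
\[
\sum_{i\in S}\uz_iv_i\;\geq\;\mE\big[(w_k-M)^+\big]\;\geq\;\mE\big[(\uz-M)^+\big]
\;\geq\;\uz\;\mE\Big[\prod_{j\notin S}\Big(1-\frac{w_j}{\uz}\Big)^{+}\Big]\;\geq\;\uz\prod_{j\notin S}q_j .
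\]
The second inequality is Jensen's, as $w_k$ is independent of $M$ and has mean $\uz$. The third holds because the minimum of numbers in $[0,1]$ is at least their product. The fourth uses independence and $\mE[1-w_j/\uz]=q_j\geq0$. Dividing by $\uz$ gives \eqref{L}.
\end{proof}

Let $V$ be the set of all $v\in\mR^n$ that satisfy \eqref{U} and \eqref{L} for every $S$, and let $X$ be the finite set of vectors $v^{\pi,m}$. The greedy argument relates the two.

\begin{lemma}\label{lem:greedy}
(i) For each $u\in X$, there is $r\in\mR^n$ with $r\cdot v<r\cdot u$ for all $v\in V\setminus\{u\}$. (ii) For each $r\in\mR^n$, there is $u\in X$ with $r\cdot v\leq r\cdot u$ for all $v\in V$.
\end{lemma}

\begin{proof}
Take $u=v^{\pi,m}$ and label the boxes so that $\pi$ is the identity. Define linear functions
\[
f_i(v)=\sum_{j\leq i}(1-p_j)v_j\quad(i\leq m),\qquad
f_i(v)=-\sum_{j\geq i}(1-q_j)v_j\quad(i>m).
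\]
At $u$ the sums telescope. We get $f_i(u)=1-\prod_{j\leq i}p_j$ for $i\leq m$ and, because $\prod_{j\in N}q_j=0$, we get $f_i(u)=-\prod_{j<i}q_j$ for $i>m$. So \eqref{U} for $S=\{1,\dots,i\}$ and \eqref{L} for $S=\{i,\dots,n\}$ give
\begin{equation}\label{eq:f}
f_i(v)\leq f_i(u)\qquad\text{for all } v\in V\text{ and all } i .
\end{equation}
Since $p_j,q_j<1$, the numbers $f_1(v),\dots,f_n(v)$ determine $v$ by successive differences. Thus $\sum_if_i(v)<\sum_if_i(u)$ for all $v\in V\setminus\{u\}$, which proves (i).

For (ii), put $\rho_j=r_j/(1-p_j)$ if $r_j\geq0$, and $\rho_j=r_j/(1-q_j)$ otherwise. Choose the labels and $m\in\{0,\dots,n\}$ so that
\[
\rho_1\geq\dots\geq\rho_m\geq0>\rho_{m+1}\geq\dots\geq\rho_n ,
\]
and take the corresponding $u$ and $f_i$. With $\rho_0=\rho_{n+1}=0$, summation by parts gives, for every $v\in\mR^n$,
\[
r\cdot v=\sum_{i\leq m}\big(\rho_i-\max\{\rho_{i+1},0\}\big)f_i(v)
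+\sum_{i>m}\big(\min\{\rho_{i-1},0\}-\rho_i\big)f_i(v).
\]
All coefficients are nonnegative, so (ii) follows from \eqref{eq:f}.
\end{proof}

The last lemma verifies the construction of \citet{SS}.

\begin{lemma}\label{lem:attain}
The profile $\overline{F}$ is feasible, all its reservation values equal $\uz$, and it induces every point of the convex hull of $X$.
\end{lemma}

\begin{proof}
By \eqref{eq:pq}, $\overline{F}_i$ is a probability distribution. Under it, $\mE[(y_i-\uz)^+]=(1-p_i)D=c_i$, so $z_i=\uz$. Its mean is $\mE[\min\{y_i,\uz\}]+c_i=(1-q_i)\uz+c_i=\mu_i$, so it is feasible.

Given $\pi$ and $m$, let Pandora search in the order $\pi$. For $i\leq m$, she opens box $\pi(i)$ if no earlier value is $\ox$. For $i>m$, she opens it if all earlier values are $0$. Otherwise she stops, and she always chooses the best opened box. Each condition implies the preceding ones, so her search behavior is $v^{\pi,m}$. She takes a value $\ox$ as soon as she sees it, which gives condition (a) of Lemma \ref{lem:opt}. She either opens every box or stops with a value of at least $\uz$, which gives (b). The strategy is therefore optimal. Mixtures of these strategies are optimal too, and they yield the convex hull of $X$.
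\end{proof}

\begin{proof}[Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:ineq}]
We have
\[
V^*\;\subseteq\;V\;\subseteq\;\operatorname{conv}X\;\subseteq\;\{v:\overline{F}\text{ induces }v\}\;\subseteq\;V^* .
\]
The first inclusion is Lemmas \ref{lem:upper} and \ref{lem:lower}. The second follows from Lemma \ref{lem:greedy}(ii), since a point outside $\operatorname{conv}X$ can be strictly separated from it by a linear function. The last two follow from Lemma \ref{lem:attain}. All these sets are thus equal, which proves Proposition \ref{prop:ineq} and part (ii) of the theorem.

Under $\overline{F}$, all reservation values equal $\uz$, so $W\leq\uz$. Under every feasible profile, the optimal payoff is $\mE[W]\geq\uz$ by Lemma \ref{lem:opt} and \eqref{eq:mean}. This proves part (iii).

Since $V^*=\operatorname{conv}X$, it is a polytope whose vertices lie in $X$. Every point of $X$ is a vertex by Lemma \ref{lem:greedy}(i). It remains to show that if $v=v^{\pi,m}$ satisfies $v_1\geq\dots\geq v_n$, then $v=v^{\mathrm{id},m}$. By \eqref{eq:pq}, $0\leq v_{\pi(i+1)}\leq p_{\pi(i)}v_{\pi(i)}$, so the sequence $v_{\pi(1)},v_{\pi(2)},\dots$ decreases strictly while it is positive and stays at zero afterwards. If it has $h$ positive terms, then $\pi(i)=i$ for all $i\leq h$. The formulas for its first $h+1$ terms involve only $\pi(1),\dots,\pi(h)$. Hence $v^{\mathrm{id},m}$ agrees with $v$ in the first $h$ coordinates and, like $v$, vanishes in all later ones. This proves part (i).
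\end{proof}

\singlespacing
\begin{thebibliography}{99}

\bibitem[Agnetis et al.(2009)]{ADPS}
Agnetis, A., P. Detti, M. Pranzo and M. S. Sodhi (2009). Sequencing unreliable jobs on parallel machines. \textit{Journal of Scheduling} 12, 45--54.

\bibitem[Armstrong(2017)]{A}
Armstrong, M. (2017). Ordered consumer search. \textit{Journal of the European Economic Association} 15, 989--1024.

\bibitem[Au and Whitmeyer(2023)]{AW}
Au, P. H. and M. Whitmeyer (2023). Attraction versus persuasion: Information provision in search markets. \textit{Journal of Political Economy} 131, 202--245.

\bibitem[Bertsimas and Ni\~no-Mora(1996)]{BN}
Bertsimas, D. and J. Ni\~no-Mora (1996). Conservation laws, extended polymatroids and multiarmed bandit problems: A polyhedral approach to indexable systems. \textit{Mathematics of Operations Research} 21, 257--306.

\bibitem[Choi(2026)]{C}
Choi, M. (2026). Understanding Pandora's rule: Why it works and when it works. arXiv:2612.02097.

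\bibitem[Choi et al.(2018)]{CDK}
Choi, M., A. Y. Dai and K. Kim (2018). Consumer search and price competition. \textit{Econometrica} 86, 1257--1281.

\bibitem[Edmonds(1970)]{E}
Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \textit{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

\bibitem[Federgruen and Groenevelt(1988)]{FG}
Federgruen, A. and H. Groenevelt (1988). Characterization and optimization of achievable performance in general queueing systems. \textit{Operations Research} 36, 733--741.

\bibitem[Kleinberg et al.(2016)]{KWW}
Kleinberg, R., B. Waggoner and E. G. Weyl (2016). Descending price optimally coordinates search. arXiv:1603.07682.

\bibitem[Sato and Shirakawa(2026)]{SS}
Sato, H. and R. Shirakawa (2026). Feasible search behavior. arXiv:2609.16431.

\bibitem[Weitzman(1979)]{W}
Weitzman, M. L. (1979). Optimal search for the best alternative. \textit{Econometrica} 47, 641--654.

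\end{thebibliography}

\end{document}
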